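# WITH DISCRETE POLICIES, MODEL VALIDATION AND LEARNING CAN SELECT DIFFERENT EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent chooses among finitely many policies and observes one of finitely many outcomes. She overlooks her own influence on the data. She may update her model every period with a constant gain $a$, or keep it until a relative entropy test with threshold $\rho$ rejects it. For smooth economies, Cho and Kasa argue that the two procedures have the same large deviations as $\rho\to0$.

We determine how many discrete policies this equivalence can tolerate. With two or three, it holds for escape probabilities over horizons of order $1/a$, when escapes are measured by expected payoff differences. With four, it fails on open sets of economies: either procedure can have an arbitrarily small escape exponent while the other's stays bounded away from zero. With five, the two procedures can settle in the long run on different strict self-confirming equilibria. Both failures occur whenever $a$, $\rho$ and $a^2/\rho$ are small.

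JEL Classification Numbers: C120, D830, E590

## 1. Introduction

Since Sargent [15], rare events have been central to the theory of adaptive policymaking. A government that discounts old data usually stays near a self-confirming equilibrium, but occasionally an unusual run of observations carries it away. Cho, Williams, and Sargent [7] and Williams [16] characterize these escapes by large deviations methods. When there are several equilibria, escape rates decide which of them prevails.

Policymakers, however, tend to retain a model until the evidence turns against it. Cho and Kasa [5] formalize this behavior as *validation dynamics*. They argue that an increasingly stringent relative entropy test reproduces both the typical behavior of recursive learning and its escapes. Their argument compares H-functionals at a self-confirming equilibrium and then appeals to Kushner [14]. The published version [6] uses large deviations to identify a dominant model. Foster and Young [11] and Ba [2] study other agents who replace a model only after it fails a test.

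The analysis in [5] assumes continuously differentiable mean dynamics. This generally excludes discrete choices, such as whether to peg, float or impose controls. Finite action sets are also standard in the theory of misspecified learning (see Esponda, Pouzo, and Yamamoto [10]). The extension looks harmless. Near a strict equilibrium the two procedures take the same action, and elsewhere their limiting paths solve the same differential inclusion.

We show that the extension is valid for three actions and false for four. Throughout, outcomes are finite, every outcome is possible under every action, and old data are discounted but never discarded.

1. With two or three actions, the procedures have the same exponential probability of reaching any target within order $1/a$ periods. This holds up to an arbitrarily small enlargement of the horizon and of the target, measured in payoff differences (Theorem 4.1).
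2. With four actions, there is a constant $c>0$ such that, for each $\varepsilon>0$, an open set of economies has the following property. One procedure escapes from a strict equilibrium within order $1/a$ periods with probability at least $e^{-\varepsilon/a}$. The other stays for $e^{c/a}$ periods with probability close to one. Either procedure can play either role (Theorem 4.5).
3. With five actions, there are open sets of economies in which learning concentrates on one strict equilibrium and validation on another, from every initial condition (Theorem 4.6).

The last two results hold for all small $a$ and $\rho$ with $\rho/a^2$ large. The mechanism is that learning holds a policy for a fixed amount of time, whereas validation holds it until a fixed amount of evidence has arrived. Where three policies are tied, the *ratios* of the resulting steps matter. Tightening the test leaves these ratios unchanged.

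The closest mathematical work concerns discontinuous dynamics. Dupuis and Ellis [8] obtain large deviations for random walks whose law changes across a hyperplane, and the sign condition in our Theorem 4.1 is the analogue of their stability condition at the interface. Ignatiouk-Robert [12] treats more general discontinuities. Alexander and Seidman [1] and Jeffrey, Kafanas, and Simpson [13] show that motion along the intersection of two switching surfaces can depend on how switching is implemented. In that setting four regions meet, so the sliding velocity is indeterminate. Here three regions meet and the sliding velocity is unique. The procedures differ in the probability of sustaining it. That a random system may fail to follow an unstable solution of its fluid model is familiar from Bramson [4].

Section 2 describes the example, and Section 3 sets out the framework. Section 4 contains the results and their proofs. Section 5 discusses their scope, and Section 6 concludes.

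## 2. An Example

An agent who takes action $i$ observes an outcome $k$ drawn from $Q_i$ and receives $u_i(k)$. She believes that outcomes are i.i.d. and unaffected by her action, so a belief $m$ gives expected payoffs $U_i(m)=u_i\cdot m$. She summarizes the data by
$$m_{t+1}=m_t+a(e_{X_{t+1}}-m_t), \tag{2.1}$$
where $X_{t+1}$ is the new outcome and $e_k$ is the point mass at $k$.

There are five outcomes, $0,1,2,2',3$, each carrying a vector $\omega(k)\in\mathbb R^3$. Write $(x,y,z)=\omega(m)=\sum_km(k)\omega(k)$ and $\xi=(x,y)$. The five actions have payoffs
$$U_0=12x-3y-z,\quad U_1=-x,\quad U_2=y/2,\quad U_3=x,\quad U_4=6z-3. \tag{2.2}$$
Let $w_1=(1,-1)$, $w_2=(1,1)$ and $w_3=(-2,0)$. We use two specifications of the outcome laws $Q_i^*$, and both satisfy
$$\omega(Q_0^*)=0,\qquad \omega(Q_i^*)=(w_i,1)\quad(i=1,2,3). \tag{2.3}$$

**Economy A.** Let
$$Q_1^*=e_1,\quad Q_2^*=\tfrac1{12}e_2+\tfrac{11}{12}e_{2'},\quad Q_3^*=e_3,\quad Q_0^*=\tfrac14(e_0+Q_1^*+Q_2^*+Q_3^*).$$
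Set $\omega(1)=(w_1,1)$, $\omega(2)=12(w_2,1)$, $\omega(2')=0$, $\omega(3)=(w_3,1)$ and $\omega(0)=(0,0,-3)$.

**Economy B.** Let $Q_i^*=e_i$ and $\omega(i)=(w_i,1)$ for $i=1,2,3$. Let $Q_0^*$ put mass $1/433$ on each of $1$ and $3$, mass $1/4$ on each of $2$ and $2'$, and the rest on $0$. Set $\omega(2')=(\sqrt2,\sqrt3,0)$, and choose $\omega(0)$ so that $\omega(Q_0^*)=0$.

In both economies, for a parameter $\theta\in(0,1/5]$ to be chosen later,
$$Q_4^*=(\tfrac25-\theta)Q_0^*+(\tfrac35+\theta)(\tfrac23Q_1^*+\tfrac13Q_3^*). \tag{2.4}$$
Our theorems concern nearby economies in which all laws have full support and action 0 is strictly optimal at $Q_0$.

The candidate escape route is the segment
$$p(z)=(1-z)Q_0^*+zq,\qquad q=\tfrac13(Q_1^*+Q_2^*+Q_3^*). \tag{2.5}$$
Along it $\xi=0$, so actions 1, 2 and 3 are tied. They beat action 0 when $z>0$, and action 4 takes over when $z>1/2$.

Let $S_i$ be the closed sector of the $\xi$-plane in which $i$ is best among $1,2,3$. If $\xi$ moves in steps $w_1,w_2,w_3$, in some small unit of length, it can follow the cycle
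$$\xi^\circ=(-1,\tfrac32)\ \xrightarrow{\,w_1\,}\ (0,\tfrac12)\ \xrightarrow{\,w_2\,}\ (1,\tfrac32)\ \xrightarrow{\,w_3\,}\ \xi^\circ. \tag{2.6}$$
The three points lie in $S_1,S_2,S_3$ respectively, each with payoff margin $1/4$. The last step jumps over $S_2$. An agent on this cycle travels along (2.5). Lemma 4.2 will show that no bounded orbit exists if the steps are instead
$$v_1=w_1,\qquad v_2=12w_2,\qquad v_3=w_3. \tag{2.7}$$
The agent then leaves the segment and is returned to action 0.

### 2.1. Recursive learning

A learner reconsiders her action after each observation, so her steps are the outcome vectors themselves. In Economy B these are the $w_i$. In Economy A outcome $2'$ leaves her nearly in place, and her effective steps are the $v_i$.

### 2.2. Model validation

When $\rho\gg a^2$, a validating agent averages many observations between revisions. The more surprising an action's outcomes are, the sooner she revises. In Economy A the three actions are equally surprising, so her steps are proportional to the $w_i$. In Economy B, near $Q_0^*$, action 2 takes twelve times as long as the others to trigger a rejection. Her steps are then proportional to the $v_i$.

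### 2.3. Observations

The preceding discussion is heuristic. It suggests the following labels, which we adopt as definitions.

| | Fast dynamics | Slow dynamics |
|---|---|---|
| Near Economy A | validation | learning |
| Near Economy B | learning | validation |

We write $\mathcal E^*$ for either economy, with or without action 4.

## 3. A General Framework

### 3.1. Learning and validation dynamics

An *economy* is a finite list of pairs $(u_i,Q_i)$ on a finite outcome set, whose simplex of distributions is $\Delta$. We write $|\cdot|$ for the $\ell^1$ norm. The distance between two economies is the largest distance between corresponding vectors.

**Assumption 3.1.** *The payoff vectors $u_i$ are distinct, and each $Q_i$ has full support.*

Fix any measurable rule $b$ that selects a best reply to each belief. A *state* is a pair $(m,\gamma)$ with $I(m\|\gamma)\le\rho$, where $I$ is relative entropy and $\gamma$ is the reference model. The agent plays $i_t=b(\gamma_t)$, observes $X_{t+1}\sim Q_{i_t}$, updates $m$ by (2.1), and sets
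$$\gamma_{t+1}=\begin{cases}\gamma_t&\text{if }I(m_{t+1}\|\gamma_t)\le\rho,\\ m_{t+1}&\text{otherwise.}\end{cases} \tag{3.8}$$
This is the rule (3.19)–(3.20) of [5], with old data retained and with $\gamma$ identified with the distribution it predicts. The model class is all of $\Delta$. Hence no smoothing is needed, and the reference values $\rho_k$ of [5] are zero.

Let $\mathsf P^\rho$ denote the law of the process. *Recursive learning* is the case $\rho=0$, in which $\gamma_t=m_t$ and every date counts as a revision date. A *spell* runs from one revision date to the next. By Pinsker's inequality,
$$|m_t-\gamma_t|\le\sqrt{2\rho}. \tag{3.9}$$

The law $Q_i$ is a *strict self-confirming equilibrium* if $i$ is the only best reply to it. We measure escapes by the change in the agent's incentives:
$$\|v\|=\max_{i,j}|(u_i-u_j)\cdot v|,\qquad \tau_\delta=\inf\{t:\|m_t-m_0\|>\delta\}.$$
A pair $(a,\rho)$ is *$\kappa$-admissible* if $0<a\le\kappa$ and $a^2/\kappa\le\rho\le\kappa$. For such a pair we compare $\mathsf P^\rho$ with $\mathsf P^0$ at the same gain.

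### 3.2. Mean dynamics

The limiting paths solve
$$\dot m=\sum_i\pi_iQ_i-m, \tag{3.10}$$
where, for almost every time $s$, $\pi(s)$ is a distribution over the best replies to $m(s)$. Define the martingale $M_t=a\sum_{r<t}(e_{X_{r+1}}-Q_{i_r})$. We collect three standard facts (compare [3]).

**Lemma 3.2.** *Fix $T$.*

*(i) Let $\kappa,C>0$. A martingale that starts at zero and has increments bounded by $Ca$ exceeds $\kappa$ in norm by date $T/a$ with probability at most $e^{-c/a}$, for all small $a$. Here $c>0$ depends only on $\kappa$, $C$, $T$ and the dimension.*

*(ii) Take a sequence of histories along which $a,\rho\to0$, the economies converge, and $\max_{t\le T/a}|M_t|\to0$. In the time scale $s=at$, the beliefs and the cumulative times spent on each action converge uniformly along a subsequence. The limit solves (3.10) in the limiting economy.*

*(iii) Fix an economy satisfying Assumption 3.1, and let $a\to0$. Replace each $Q_i$ by some $\nu_i\in\Delta$. Suppose that, under the new laws, an event determined by the first $\lfloor T/a\rfloor$ periods has probability tending to one, and the rescaled time spent on action $i$ tends in probability to $s_i$. Then the event has original probability at least*
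$$\exp\Big\{-\Big[\sum_is_iI(\nu_i\|Q_i)+o(1)\Big]\Big/a\Big\}.$$

*Proof.* Part (i) is the maximal Azuma–Hoeffding inequality, applied to each coordinate.

For (ii), the interpolated beliefs and cumulative times are uniformly Lipschitz. Apply the Arzelà–Ascoli theorem and pass to the limit in $m_t=m_0+a\sum_{r<t}(Q_{i_r}-m_r)+M_t$. By (3.9), an action that is not a best reply to $m(s)$ is eventually never played near time $s$.

For (iii), multiply the log likelihood ratio of the new law to the old by $a$. Under the new law, its compensator tends to $\sum_is_iI(\nu_i\|Q_i)$, and its martingale part tends to zero by (i). The bound follows by changing measure. *Q.E.D.*

## 4. Results

### 4.1. Two or three actions

We begin with the cases in which the equivalence survives. For $G\subset\Delta$, let $G^\varepsilon$ be the set of beliefs within $\|\cdot\|$-distance $\varepsilon$ of $G$.

**Theorem 4.1.** *Consider an economy with two or three actions that satisfies Assumption 3.1. Fix a full-support initial belief $m_0=\gamma_0$ and numbers $T,\varepsilon>0$. There is $\kappa>0$ such that, for all $a\le\kappa$, all $\rho,\rho'\in[0,\kappa]$ and all $G\subset\Delta$,*
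$$\mathsf P^{\rho}\big(\exists t\le T/a:\ m_t\in G\big)\le e^{\varepsilon/a}\,\mathsf P^{\rho'}\big(\exists t\le(T+\varepsilon)/a:\ m_t\in G^\varepsilon\big). \tag{4.11}$$

Taking $\rho=0$, and then $\rho'=0$, compares learning and validation in both directions.

*Proof.* The idea is to take the likeliest way in which the first process reaches $G$ and have the second imitate it. Any time spent near a three-way tie can be skipped, because all such ties have the same payoff differences.

Suppose that (4.11) fails along a sequence with $a,\rho,\rho'\to0$, where $G$ may vary. Let $L$ be the $\|\cdot\|$-diameter of $\Delta$. Fix small numbers $\zeta,\sigma>0$ with $4L\sigma<\zeta$.

*Step 1. Cutting a history.* Stop a history when it first enters $G$. If there are three actions and $\|m_t\|\le\zeta$ at some date, call the interval between the first and last such dates the *gap*. Divide the remaining time into at most $2T/\sigma+2$ windows of at most $\sigma/a$ periods each.

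With three actions, each window contains a belief at which some action is beaten by more than $\zeta$. That action is not a best reply within distance $3L\sigma$ of this belief. Thus only two actions, say $i$ and $j$, are relevant to a window. The same is true of any path of duration $\sigma$ that starts from one of the window's beliefs.

Split each window at its first and last change of action. Each resulting *piece* either uses a single action, or begins and ends with a change of action.

For a distribution $\mu$ over action–outcome pairs, define
$$K(\mu)=\sum_{i,k}\mu(i,k)\log\frac{\mu(k\mid i)}{Q_i(k)}.$$
This function is uniformly continuous. The *record* of a history lists its cutting dates, its gap, and the empirical action–outcome distribution $\hat\mu$ of each piece. A record whose pieces have lengths $n$ has probability at most $\exp\{-\sum nK(\hat\mu)\}$. Indeed, on every history with that record, this number is the likelihood ratio against the law that draws from $\hat\mu(\cdot\mid i)$ in each piece and is unchanged in the gap.

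The number of records is polynomial in $1/a$. Choose a likeliest record and a history that produces it. On each piece, let $\mu$ be the action–outcome distribution that weights period $r$ in proportion to $(1-a)^{-r}$.

Pass to a subsequence along which the arrangement of pieces and their actions is fixed. We may also assume that their durations $an\to s$, their endpoints $p,p'$, and their distributions $\hat\mu,\mu$ converge. Discard pieces with $s=0$. In the limit,
$$p'=e^{-s}p+(1-e^{-s})\mu_X,\qquad|\mu-\hat\mu|\le e^\sigma-1,\qquad p\ge e^{-T}m_0, \tag{4.12}$$
where $\mu_X$ is the outcome marginal. The left side of (4.11) is at most $\exp\{-[\sum sK(\hat\mu)-o(1)]/a\}$.

*Step 2. Imitating a piece.* Say that $p$ *leads to* $p'$ in time $s$ at cost $J$ if, for every $\varepsilon'>0$,
$$\mathsf P^{\rho'}\big(\|m_{\lfloor s/a\rfloor}-p'\|\le\varepsilon'\big)\ge e^{-(J+\varepsilon')/a}$$
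from every initial state $(m,\gamma)$, once $a$, $\rho'$ and $\|m-p\|$ are small enough. By the Markov property, times and costs add along a finite chain. The property can be checked along sequences with $a,\rho',\|m-p\|\to0$, to which Lemma 3.2 applies.

We claim that on each piece $p$ leads to $p'$ in time $s$ at cost $sK(\mu)$. Put $g=u_i-u_j$. If the piece begins and ends with a change of action, then $g\cdot p=g\cdot p'=0$ by (3.9). The following cases are therefore exhaustive.

**Case 1.** *Only $i$ is played, and $g\cdot p$ and $g\cdot p'$ are not both zero.*

Both numbers are nonnegative. Draw outcomes from $\mu_X$ under every action. In payoff differences, the limiting path is the segment from $p$ to $p'$, and $i$ is the only best reply in its interior. Lemma 3.2(iii) gives the cost $sI(\mu_X\|Q_i)=sK(\mu)$.

**Case 2.** $g\cdot p=g\cdot p'=0$.

Let $d_i=\sum_k\mu(i,k)g(k)$, and define $d_j$ likewise. By (4.12), $d_i+d_j=0$. We claim that $d_i\le0$. If a single action is played, both terms vanish. Otherwise, each maximal run of $i$ starts with $g\cdot m\ge0$ and ends with $g\cdot m\le0$, since a newly adopted action is a best reply to the current $m$. So $(1-a)^{-t}g\cdot m_t$ has nonpositive total change over the run. Its increment in period $r$ is $a(1-a)^{-r-1}g(X_{r+1})$, and summing over the runs gives $d_i\le0$.

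Since $p$ has full support and $g\ne0$, there are outcomes with $g(k^-)<0<g(k^+)$. Let $\mu^\circ$ be the distribution on $\{(i,k^-),(j,k^+)\}$ under which $g$ has mean zero. For $\lambda\in(0,1)$, put $\mu^\lambda=(1-\lambda)\mu+\lambda\mu^\circ$. Its conditional laws $\nu_i,\nu_j$ satisfy $g\cdot\nu_i<0<g\cdot\nu_j$.

Draw outcomes from these conditional laws. Along any limiting path, $g\cdot m$ starts at zero, decreases when positive and increases when negative. It therefore remains zero, and $\pi_i\,g\cdot\nu_i+\pi_j\,g\cdot\nu_j=0$ almost everywhere. The only distribution $\pi$ that solves this equation is the action marginal of $\mu^\lambda$. By Lemma 3.2, $p$ leads to $e^{-s}p+(1-e^{-s})\mu_X^\lambda$ at cost $sK(\mu^\lambda)$. Letting $\lambda\to0$ proves the claim.

*Step 3. Bridging the gap.* The limiting endpoints of the gap satisfy $\|p-p'\|\le2\zeta$. By finite dimensionality, there is a vector $v$ whose coordinates sum to zero, with $|v|=O(\zeta)$ and $\|p+v-p'\|=0$. Since $p\ge e^{-T}m_0$, we can choose $s=O(\zeta)$ so that $p+v/(1-e^{-s})\in\Delta$. Drawing from this law shows that $p$ leads to $p'$ in time $O(\zeta)$ at cost $O(\zeta)$.

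Now join the pieces. If $\zeta$ and $\sigma$ were chosen small enough, the total time is less than $T+\varepsilon$ and the total cost is less than $\sum sK(\hat\mu)+\varepsilon/2$. The final point is a limit of points of the sets $G$. Hence (4.11) holds far enough along the subsequence, a contradiction. *Q.E.D.*

### 4.2. Four actions

With a fourth action, movement along a three-way tie changes the agent's incentives, so it can no longer be skipped.

In any economy near $\mathcal E^*$, define $x=(U_3-U_1)/2$ and $y=2U_2-U_1-U_3$. Then $\xi=(x,y)$ is a linear function of the belief, close to the one in Section 2. Up to a common term, $U_1,U_2,U_3$ still equal $-x,y/2,x$. So if action $i\in\{1,2,3\}$ is chosen at a revision date, then $\xi\in S_i$ at that date.

**Lemma 4.2.** *There is a Lipschitz function $F:\mathbb R^2\to\mathbb R$ such that $F(\xi+v_i)\ge F(\xi)+\frac12$ whenever $\xi\in S_i$.*

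*Proof.* Let $F=\max\{F_1,F_2\}$, where
$$F_1=5-y-\frac x2,\qquad F_2=y-\frac x2-4\Big(\frac12-x-\frac y2\Big)^+.$$

On $S_1$ we have $x+y/2\le0$, so the step $v_1$ lowers the positive part by exactly $1/2$. Both $F_1$ and $F_2$ rise by $1/2$.

On $S_2$ we have $y\ge0$ and $x+y/2\ge0$. Hence $F(\xi)\le5+y-x/2$, while $F_2(\xi+v_2)=6+y-x/2$.

On $S_3$ the step $v_3$ raises $F_1$ by 1. If $y\le5/2$, then $F(\xi)=F_1(\xi)$ and we are done. If $y>5/2$, then $x+y/2\ge y>5/2$. The positive part vanishes both before and after the step, so $F_2$ also rises by 1. *Q.E.D.*

We now show that the slow dynamics is trapped, with constants that are uniform over nearby economies.

**Proposition 4.3.** *Let $r_1>0$. There are a closed ball $B$ about $Q_0^*$, of radius in $(0,r_1)$, and numbers $T,c_0,\kappa>0$ with the following property. Suppose that the payoffs and $Q_0,\dots,Q_3$ are within $\kappa$ of those of $\mathcal E^*$, and that $(a,\rho)$ is $\kappa$-admissible. Action 4 may be absent or may have any law. Put $n=\lfloor T/a\rfloor$. From every state with $m_0\in B$, with probability at least $1-e^{-c_0/a}$, the slow dynamics satisfies*
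$$|m_t-Q_0^*|\le r_1\quad(0\le t\le2n),\qquad m_t\in B\quad(n\le t\le2n). \tag{4.13}$$

*Proof.* We first show that the process cannot remain on the segment (2.5). We then show that all other nearby solutions of (3.10) return to $Q_0^*$.

*Step 1.* We claim that there are $r_0,c_1>0$ for which the following holds, for any fixed $T$ and all small $\kappa$. Suppose that one further martingale, specified below, stays within $\kappa$ of zero until date $2n$. Let $[t,t']\subset[0,2n]$ be an interval on which only actions $1,2,3$ are played and the belief stays within $r_0$ of $Q_0^*$. Then
$$|\xi_{t'}-\xi_t|\ge c_1a(t'-t)-C\sqrt\kappa, \tag{4.14}$$
where $C$ does not depend on $\kappa$.

**Case A (learning).** In one period $\xi/a$ moves by $\xi(e_{X_{t+1}})-\xi_t$. In $\mathcal E^*$, the first term is $v_1$ under action 1 and $v_3$ under action 3. Under action 2 it is $v_2$ with probability $1/12$, and zero otherwise.

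By Lemma 4.2, the conditional mean increment of $F(\xi/a)$ on the interval is at least $1/24-O(r_0+\kappa)$. This exceeds $1/30$ when $r_0$ and $\kappa$ are small. The further martingale is the martingale part of $aF(\xi_t/a)$, whose increments are $O(a)$. Summing over the interval and using the Lipschitz property of $F$ gives (4.14).

**Case B (validation).** Let $\ell=\sqrt{2\rho/432}$. Both $\ell$ and $a/\ell$ are $O(\sqrt\kappa)$. Call a period *exceptional* if an action $i\in\{1,2,3\}$ produces an outcome other than $i$. This has conditional probability at most $\kappa$. The further martingale is the martingale part of $a$ times the number of exceptional periods. When it stays within $\kappa$, there are at most $(2T+1)\kappa/a$ such periods.

Consider a spell, or part of a spell, within the interval. Suppose that it uses action $i$ and has $j$ periods, of which $j_e$ are exceptional. By (3.9), the belief moves by $O(\ell)$. The coordinate $m(i)\le1/2$ rises by at least $a/2$ in each ordinary period and falls by at most $a/2$ in each exceptional one. Hence
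$$aj\le C\ell+2aj_e. \tag{4.15}$$

Now take a complete spell that starts at $\gamma$ and has $aj_e\le\alpha\ell$, where $\alpha$ is small. Its final belief is
$$m=\gamma+aj(e_i-\gamma)+O(\alpha\ell+\ell^2).$$
The quadratic expansion of relative entropy gives
$$I(m\|\gamma)=\frac{(aj)^2}{2}\,\frac{1-\gamma(i)}{\gamma(i)}+O(\alpha\ell^2+\ell^3).$$
The statistic has just crossed its threshold, so it also equals $\rho+O(a\ell)$.

At $Q_0^*$, the odds $\gamma(i)/(1-\gamma(i))$ are $1/432$, $1/3$ and $1/432$ for $i=1,2,3$. Thus $aj/\ell$ is close to $1$, $12$ and $1$ respectively, and the displacement of $\xi/\ell$ is close to $v_i$. Fix $\alpha$ and $r_0$ small enough that, for small $\kappa$, every such spell raises $F(\xi/\ell)$ by at least $1/4$.

Any other spell changes $F(\xi/\ell)$ by a bounded amount. So every complete spell raises $\ell F(\xi/\ell)$ by at least $\ell/4-Caj_e$. By (4.15), this is at least $c'aj-C'aj_e$ for some constants $c',C'>0$. Sum over the complete spells, and use (3.9) and (4.15) for the at most two incomplete ones. This gives (4.14).

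*Step 2.* Shrink $r_0$ so that action 4 is not a best reply within $r_0$ of $Q_0^*$. Let $\kappa\to0$ along histories on which $M$ and the further martingale stay within $\kappa$. By Lemma 3.2(ii), a subsequence converges to a solution of (3.10). We study this solution until it leaves the open ball of radius $r_0$.

Put $\lambda=\pi_1+\pi_2+\pi_3$ and $W(s)=e^s\omega(m(s))$. By (2.3),
$$\dot W=e^s\sum_{i=1}^3\pi_i(w_i,1). \tag{4.16}$$
At almost every time with $\xi=0$ we have $\lambda=0$, for the following reasons.

- If $z<0$, action 0 is the only best reply.
- If $z=0$, then $W=0$. Almost everywhere on this set $\dot W=0$, which forces $\lambda=0$.
- If $z>0$, only actions $1,2,3$ are played near that time, far enough along the sequence. By (4.14), the time is an isolated zero of $\xi$. There are only countably many such times.

Now define the positively homogeneous, piecewise linear functions
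$$\Gamma=\max\{-x,y/2,x\}-(12x-3y-z),\qquad d=x-y^+/2,\qquad\Psi=\Gamma+12d^+.$$
We claim that
$$\frac{d}{ds}\Psi(W)\le-e^s\lambda\quad\text{almost everywhere.} \tag{4.17}$$
This is immediate where $\lambda=0$. So suppose that $\lambda>0$ and $\xi\ne0$, and consider the direction $\dot W/(e^s\lambda)$.

- If $d<0$, the direction is a mixture of $(1,-1,1)$ and $(1,1,1)$. Locally, $\Psi$ is the maximum of $-13x+3y+z$ and $-12x+\frac72y+z$. Each has slope at most $-15/2$ along both vectors.
- If $d>0$, the direction is $(-2,0,1)$. The slope of $\Gamma$ is $23$ and that of $12d^+$ is $-24$.
- If $d=0$ and $y<0$, only actions 1 and 3 contribute. At almost every such time the direction is tangent to $\{x=0\}$, so it equals $(0,-\frac23,1)$. The slope of $\Psi$ is $-1$.
- If $d=0$ and $y>0$, only actions 2 and 3 contribute. At almost every such time the direction is tangent to $\{x=y/2\}$, so it equals $(\frac25,\frac45,1)$. The slope is again $-1$.

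This proves (4.17).

Let $A(s)=\int_0^se^{s'}\lambda(s')\,ds'$. Wherever $\lambda>0$, one of the actions $1,2,3$ is a best reply, so $\Psi\ge\Gamma\ge0$. At those times (4.17) gives $A(s)\le\Psi(W(0))$. Since $A$ increases only at such times, $A\le\Psi(W(0))^+$ throughout. Integrating (3.10),
$$|m(s)-Q_0^*|\le e^{-s}\big(|m(0)-Q_0^*|+2A(s)\big)\le C_0e^{-s}|m(0)-Q_0^*|, \tag{4.18}$$
where $C_0\ge1$ depends only on $\omega$.

*Step 3.* Take $T=\log(2C_0)$, and give $B$ the radius $r=\min\{r_0,r_1\}/(2C_0)$. By (4.18), every limiting path that starts in $B$ stays within $\min\{r_0,r_1\}/2$ of $Q_0^*$. On $[T,2T]$ it is within $r/2$.

Consequently, for some fixed $\kappa>0$, (4.13) holds on every history on which the two martingales stay within $\kappa$. Otherwise a sequence of violations with $\kappa\to0$ would contradict Step 2. By Lemma 3.2(i), the remaining histories have probability at most $e^{-c_0/a}$ for some $c_0>0$ and all small $a$. Finally, reduce the $\kappa$ in the statement so that $a$ is small enough. *Q.E.D.*

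The fast dynamics, in contrast, can follow the segment at negligible cost.

**Proposition 4.4.** *Delete action 4, and let $\varepsilon>0$. Every neighborhood of $\mathcal E^*$ contains a nonempty open set of economies that satisfy Assumption 3.1, have $Q_0$ as a strict self-confirming equilibrium, and have the following property. There are $z_0,T,\kappa>0$ such that, for $\kappa$-admissible $(a,\rho)$ and from every state with $|m_0-Q_0|\le z_0$, the fast dynamics satisfies*
$$\mathsf P\big(\exists t\le T/a:\ |m_t-p(2/3)|\le\varepsilon\big)\ge e^{-\varepsilon/a}.$$

*Proof.* We force a short string of outcomes to place the process on the cycle (2.6), let it run for $N$ cycles, and repeat. The parameters are chosen in this order: a small $\eta$; a small $z_0$ and a large $N$; a small $\beta\le z_0$; and finally $\kappa$. Constants $C$ and $O(\cdot)$ depend on none of them, and $o(1)$ refers to $\kappa\to0$.

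In $\mathcal E^*$, replace each $Q_i^*$ by $(1-\eta)Q_i^*+\eta Q_0^*$. Consider the economies at distance less than $\beta$ from this one in which action 0 is the only best reply to $Q_0$. They form an open set. It is nonempty because we may add a small positive constant to $u_0$. For small $\beta$, these economies satisfy
$$Q_i\ge(1-\eta)Q_i^*,\qquad Q_i(k)\ge e^{-\Lambda},\qquad\text{where }\Lambda=\log\frac2{\eta\min_kQ_0^*(k)}. \tag{4.19}$$

Let $R$ be the right inverse of the linear map $\xi$ whose range is spanned by $Q_1^*-q$ and $Q_2^*-q$. Put $\tilde p(z)=p(z)-R\xi(p(z))$. This function is affine and satisfies $\xi(\tilde p(z))=0$. It differs from $p$ by $O(\beta)$ in both value and slope. We use only $z\in[z_0,3/4]$, where these beliefs are bounded away from the boundary of $\Delta$.

In Economy B let $\ell(z)=a$. In Economy A let
$$\ell(z)=\sqrt{2\rho/\chi(z)},\qquad\chi(z)=\sum_k\frac{\big(Q_i^*(k)-p(z)(k)\big)^2}{p(z)(k)}=\Big(\frac14+\frac z{12}\Big)^{-1}-1. \tag{4.20}$$
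The essential point is that $\chi(z)$ is the same for $i=1,2,3$. Write $\ell=\ell(z)$. In both economies $a\le\ell=o(1)$.

*Step 1. Steering.* Let $m$ and $m'$ be beliefs near the segment with $|m-m'|\le h$, where $h\ge a$ is small. Choose $j\le Ch/a$ so that $\sigma=1-(1-a)^j$ is at least $h/\min_km(k)$. Then $\nu=m+(m'-m)/\sigma$ lies in $\Delta$.

The next $j$ observations receive weights that sum to $\sigma$ and are each at most $a$. Allocate them consecutively to the outcomes, so that outcome $k$ receives $\sigma\nu(k)$ up to an error of $a$. The resulting string takes the belief from $m$ to within $5a$ of $m'$.

*Step 2. Alignment.* Call the process *aligned at $z$* if it is at a revision date and
$$|m-\tilde p(z)|\le C_1\ell,\qquad|\xi/\ell-\xi^\circ|\le1/20.$$
We claim that, for a suitable constant $C_1$, a string of at most $C(h+\ell)/a$ outcomes aligns the process from any state whose belief is within a small distance $h$ of $\tilde p(z)$.

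In Economy A, steer to within $5a=o(\ell)$ of $\tilde p(z)+\ell R\xi^\circ$. Then repeat outcome 0 until the test rejects. Each repetition raises $m(0)$ by at least $a/2$, so by (3.9) this takes $O(\ell/a)$ periods. Since $\xi(e_0)=O(\beta)$, these periods change $\xi/\ell$ by only $O(\beta+\ell)$.

In Economy B, steer to within $5a$ of $\tilde p(z)$, so that $\xi/a$ lies in a fixed bounded set. Because $w_1+w_2+w_3=0$, the nonnegative integer combinations of the $w_i$ include $2\mathbb Z^2$. By Kronecker's theorem, the positive multiples of $(\sqrt2,\sqrt3)$ are dense modulo $2\mathbb Z^2$. By compactness, a bounded number of these four vectors moves any point of the bounded set to within $1/40$ of $\xi^\circ$. The corresponding outcomes produce this displacement up to an error $O(\beta+a)$. Every date is a revision date, so the claim follows.

*Step 3. Running the cycle.* Starting from an aligned state, draw outcomes from the laws $Q_i^*$ for $3N$ spells. Consider a spell of action $i\in\{1,2,3\}$ that starts at $\gamma=p(z)+O(\beta+N\ell)$. We claim that, with probability $1-o(1)$, it lasts at most $2\ell/a$ periods and moves the belief by
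$$\ell\big[Q_i^*-p(z)+O(\beta)+o(1)\big]. \tag{4.21}$$

In Economy B this is just (2.1). In Economy A we have $\ell/a\to\infty$. By the law of large numbers, with probability $1-o(1)$ the belief after $j$ draws from $Q_i^*$ is $\gamma+aj(Q_i^*-\gamma)+o(\ell)$, uniformly for $aj\le2\ell$. The test statistic is then $\frac12(aj)^2[\chi(z)+O(\beta)]+o(\ell^2)$. By (4.20), rejection occurs at $aj=\ell[1+O(\beta)+o(1)]$, which proves (4.21).

Such a spell moves $\xi/\ell$ by $w_i+O(\beta)+o(1)$. Take $\beta$ small relative to $1/N$ and $z_0$. By induction over the $3N$ spells, $\xi/\ell$ is within $1/10$ of the appropriate point of (2.6) at each revision date, and action 0 remains inferior. The actions therefore follow the order $1,2,3$.

With probability at least $1/2$, all $3N$ spells satisfy (4.21). Since $q-p(z)=(1-z)(q-Q_0^*)$, the final belief is then within $(C_1+1)\ell$ of $\tilde p(z')$, where
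$$z'=z+3N\ell(1-z).$$
By (4.19), the same event has probability at least $\frac12(1-\eta)^{6N\ell/a}$ under the true laws.

*Step 4. The total cost.* Align the process at $z_0$, which takes at most $Cz_0/a$ periods. Then alternate Steps 3 and 2 until $z\ge2/3$. Each round raises $z$ by at least $N\ell$. So the values of $\ell$ sum to at most $1/N$ over all rounds, and there are at most $1/(Na)$ rounds.

Each forced outcome has probability at least $e^{-\Lambda}$. The whole construction thus takes at most $C/a$ periods and has probability at least $e^{-J/a}$, where
$$J=6\log\frac1{1-\eta}+C\Lambda\Big(z_0+\frac1N\Big).$$
The final belief is within $O(\beta)+o(1)$ of $p(2/3)$. Choosing the parameters in the stated order makes both $J$ and this distance smaller than $\varepsilon$. It also places the open set in the given neighborhood. *Q.E.D.*

The constant $c_0$ in Proposition 4.3 does not depend on the $\varepsilon$ in Proposition 4.4. This gives the separation.

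**Theorem 4.5.** *Fix $\delta\in(0,1/2)$. Designate either learning or validation as fast, and the other as slow. There is $c>0$ such that, for every $\varepsilon>0$, some nonempty open set of economies with four actions and five outcomes has the following properties.*

*Each economy in the set satisfies Assumption 3.1 and has a strict self-confirming equilibrium $Q_0$. For some $T,\kappa>0$ and all $\kappa$-admissible $(a,\rho)$, starting from $m_0=\gamma_0=Q_0$,*
$$\mathsf P^{\rm fast}\big(\tau_{1/2}\le T/a\big)\ge e^{-\varepsilon/a},\qquad\mathsf P^{\rm slow}\big(\tau_\delta\le e^{c/a}\big)\le e^{-c/a}.$$
*In particular, Theorem 4.1 is false for four actions, in both directions.*

*Proof.* Choose Economy A or B according to the designation, and delete action 4. Choose $r_1$ so small that $|m-Q_0^*|\le r_1$ implies $\|m-Q_0\|\le\delta$ in all nearby economies. Apply Proposition 4.3, and restrict attention to economies with $Q_0\in B$.

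Apply (4.13) successively at dates $0,n,2n,\dots$. A union bound gives the second inequality with $c=c_0/3$.

In $\mathcal E^*$, the difference $U_1-U_0$ equals $0$ at $Q_0^*$ and $2/3$ at $p(2/3)$. Proposition 4.4, applied within the same neighborhood and with a smaller $\varepsilon$ if necessary, gives the first inequality. *Q.E.D.*

### 4.3. Five actions

We now restore action 4. We choose the cost of leaving its equilibrium to lie between the two costs of leaving $Q_0$.

**Theorem 4.6.** *For either designation of fast and slow, there is a nonempty open set of economies with five actions and five outcomes that has the following properties.*

*Each economy in the set satisfies Assumption 3.1 and has distinct strict self-confirming equilibria $Q_0$ and $Q_4$. For each such economy and each $\varepsilon>0$ there is $\kappa>0$ such that, for all $\kappa$-admissible $(a,\rho)$ and every initial state,*
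$$\liminf_{t\to\infty}\mathsf P^{\rm slow}\big(|m_t-Q_0|\le\varepsilon\big)\ge1-e^{-\kappa/a},$$
$$\liminf_{t\to\infty}\mathsf P^{\rm fast}\big(|m_t-Q_4|\le\varepsilon\big)\ge1-e^{-\kappa/a}.$$

*Proof.* The argument compares the costs of entering and leaving a set, in the manner of Ellison [9]. All estimates are for $\kappa$-admissible parameters with $\kappa$ small.

*Step 1. Entry and exit.* Say that a set $D\subset\Delta$ has *depth* $c$ if the following holds for some $T$, with $n=\lfloor T/a\rfloor$. From every state with $m_0\in D$, the belief lies in $D$ at all dates from $n$ to $2n$ with probability at least $1-e^{-c/a}$. Say that $D$ is *reached at cost* $J$ if, for some $T'$ and from every state, the belief enters $D$ within $T'/a$ periods with probability at least $e^{-J/a}$.

Suppose that both hold, and put $n'=\lfloor T'/a\rfloor+n$. By iterating the depth bound, we see that $\mathsf P(m_{n'}\notin D)\le Ce^{-c/a}$ from every state in $D$. Likewise $\mathsf P(m_{n'}\in D)\ge\frac12e^{-J/a}$ from every state. Hence $f_t=\mathsf P(m_t\notin D)$ satisfies
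$$f_{t+n'}\le Ce^{-c/a}+\big(1-\tfrac12e^{-J/a}\big)f_t,$$
and so
$$\limsup_{t\to\infty}f_t\le2Ce^{-(c-J)/a}. \tag{4.22}$$

Every sufficiently small ball about a strict equilibrium has positive depth for both dynamics, uniformly over nearby economies. This follows from Lemma 3.2(i)–(ii), because solutions of (3.10) in such a ball approach its center at rate $e^{-s}$.

*Step 2. Choosing the economies.* Proposition 4.3 gives a ball $B$ about $Q_0^*$ on which $z<1/2$ and which has depth $c_0$ for the slow dynamics, whatever $Q_4$ may be. Choose $\theta$ in (2.4) so that
$$\log(1+5\theta/3)\,\log5<c_0/2. \tag{4.23}$$

On the segment from $Q_0^*$ to $Q_4^*$, the payoffs $U_0,\dots,U_4$ are $z,\ 0,\ -z/3,\ 0,\ 6z-3$, with $0\le z\le3/5+\theta$. Thus $Q_4^*$ is a strict equilibrium. A small ball $B'$ about it is disjoint from $B$ and has depth $c_4>0$ in all nearby economies.

Take the open set given by Proposition 4.4, with its $\varepsilon$ small and less than $c_4/2$. Adjoin any $(u_4,Q_4)$ close enough to its value in $\mathcal E^*$. We take all these economies close enough to $\mathcal E^*$ that both depth bounds hold, $Q_4$ is strict, and $Q_0$ and $Q_4$ lie in the interiors of $B$ and $B'$. The further closeness required below also depends only on $\theta$. Fix one such economy.

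*Step 3. Every neighborhood of $\{Q_0,Q_4\}$ is reached at arbitrarily small cost.* At each of $Q_1^*,Q_2^*,Q_3^*$ we have $U_4=3$, while $U_1,U_2,U_3\le2$. So in nearby economies, no solution of (3.10) can use only actions $1,2,3$ for more than a bounded time. By Lemma 3.2, some action $k\in\{0,4\}$ is played within $O(1/a)$ periods, with probability tending to one uniformly in the initial state.

At that date the belief is within $\sqrt{2\rho}$ of one to which $k$ is a best reply. From then on, draw outcomes from $Q_k$ under every action. Every limiting path runs straight toward $Q_k$. Since $Q_k$ is strict, $k$ is the only best reply at all positive times. By Lemma 3.2(iii), the cost of reaching any given neighborhood of $Q_k$ tends to zero.

*Step 4. Transitions.* Start near $Q_4$, and draw outcomes from $Q_0$ under every action. In $\mathcal E^*$, the limiting path uses action 4 until $z=3/5$, which takes time $\log(1+5\theta/3)$, and uses action 0 afterwards. Also $I(Q_0^*\|Q_4^*)\le\log5$, because $Q_4^*\ge Q_0^*/5$.

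At the crossing point, actions 0 and 4 strictly beat the others. This remains true in our economy, where both ends of the segment are strict equilibria. By linearity of payoffs, the path again uses only action 4 and then action 0. By continuity, (4.23) and Lemma 3.2(iii), the process moves from near $Q_4$ into $B$ at a cost below $c_0/2$. Together with Step 3, this shows that the slow dynamics reaches $B$ at a cost below $c_0$.

Now start the fast dynamics near $Q_0$. Until action 4 is first played, it coincides with a four-action process. Action 4 is the only best reply near $p(2/3)$. So by Proposition 4.4 and (3.9), it is played within $O(1/a)$ periods at a cost below $c_4/2$. The second part of Step 3 then takes the belief into $B'$. Together with the first part, this shows that the fast dynamics reaches $B'$ at a cost below $c_4$.

*Step 5. Conclusion.* By (4.22), the slow dynamics concentrates on $B$ and the fast dynamics on $B'$, up to exponentially small probabilities. For small $\varepsilon$, the union of the $\varepsilon$-balls about $Q_0$ and $Q_4$ has positive depth and is reached at arbitrarily small cost. So both dynamics also concentrate on this union. Intersecting it with $B$ and with $B'$ proves the theorem. *Q.E.D.*

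## 5. Discussion and Extensions

### 5.1. H-functionals

Our examples do not contradict [5] under its smoothness assumption, since the mean dynamics jump where the optimal action changes. They do show that a comparison at the equilibria cannot replace that assumption. Started at a strict equilibrium, the two belief processes have the same law until they leave a neighborhood of it. Their H-functionals there are identical, as in [5, Theorem 4.2]. The escape exponents are nevertheless different, because they depend on behavior along the whole route.

### 5.2. The range of thresholds

Admissibility covers the order of limits in [5], where $a\to0$ with $\rho$ small and fixed. It also covers thresholds proportional to $a$, which is the scale of the ordinary fluctuations of the test statistic.

The lower bound of order $a^2$ has a simple meaning. By Pinsker's inequality, $I(m_{t+1}\|m_t)\ge a^2/8$ whenever no outcome has weight above $3/4$. With a smaller threshold, an agent in that region who has just revised will revise again in the next period. She is then simply a recursive learner.

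### 5.3. Welfare

Adding the same function of the outcome to every $u_i$ changes neither process. Since $Q_0\ne Q_4$, such a change can give $u_0\cdot Q_0-u_4\cdot Q_4$ any value. In Theorem 4.6, either procedure can therefore be the one that selects the better equilibrium, by any margin.

## 6. Concluding Remarks

With two or three policies, a stringent specification test reproduces the finite-horizon escape exponents of constant-gain learning, measured in payoff differences. With four, neither exponent is bounded by any universal multiple of the other. With five, the procedures can make different long-run predictions. A modeler who substitutes recursive learning for testing should therefore check whether escapes can run along a tie among three policies.

Some questions remain. Our examples lie near economies in which certain outcomes are deterministic, and their constants come from compactness arguments, so they do not measure the effect in a calibrated model. The count of four actions is sharp for the comparison (4.11). We have not determined whether five is the smallest number that reverses the selection between two strict equilibria.
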